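# Conformal Selective Prediction under Several Risks: Chained E-values and the Limits of a Fixed Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that may abstain usually has to meet more than one requirement on the cases it accepts. Conformal methods for selective prediction, including SCoRE (Bai and Jin, 2026), control one risk by calibrating a threshold on a pre-trained score. We prove that this design incurs a polynomial loss as soon as there are two risks. At a regular distribution, every distribution-free rule that thresholds a fixed smooth score falls short of the oracle reward by order $n^{-2/3}$, even if the score is optimal. This exponent is sharp, and rules with root-$n$ fluctuations lose order $n^{-1/2}$.

We remove the obstacle with a chain rule for risk-adjusted e-values, which carries a guarantee from one deployment policy to another. It gives finite-sample control of any number of bounded marginal and selective risks under exchangeability, while an arbitrary learner refits the score and the model on the calibration labels. Under regularity conditions, a chain of four policies loses only $\operatorname{tr}(H\Sigma)/(2n)+o(1/n)$ beyond the learner's own ranking error. Here $H$ is the curvature of the oracle reward and $\Sigma$ is a covariance of the risks. No distribution-free rule has a smaller constant.

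## 1 Introduction

Abstention allows an imperfect model to be used on the inputs where it is reliable (Geifman and El-Yaniv, 2017). Bai and Jin (2026) showed how to make such decisions with a finite-sample guarantee for any one bounded risk. Their method, SCoRE, ranks instances by a score fixed in advance and uses labeled data to decide how far down the ranking to go. They leave open how to let those labels also shape the score. We study the following question.

> *Given $n$ labeled examples and several risks, how close can a distribution-free trust rule come to the best rule for the true distribution, and must the ranking depend on the calibration labels to get there?*

Several risks arise in each of the applications that motivate SCoRE.

- In *drug discovery*, a shortlist should limit both toxicity and the money spent on inactive compounds.
- In *report generation*, missed findings and invented findings have separate tolerances.
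- In *hospital planning*, overestimating and underestimating a stay strain different resources.

The difficulty is geometric. Sampling error moves $K$ estimated risks in $K$ directions, and a threshold can respond in only one. Responding in the others changes the ranking, and the usual validity argument then fails.

### 1.1 Contributions

Our first result is a chain rule for risk-adjusted e-values. An e-value computed for one policy becomes an e-value for any later policy after multiplication by two explicit statistics on unused data. The later policy may depend arbitrarily on all labels used so far. This gives simultaneous finite-sample control of marginal and selective risks with no multiplicity, monotonicity or stability condition (Theorem 1).

We then determine what this freedom is worth. Call the shortfall from the oracle reward the *regret*. For $K\ge2$ risks, under the conditions stated below:

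| Distribution-free rule | Regret | Result |
|---|---|---|
| Fixed score, root-$n$ fluctuations | at least of order $n^{-1/2}$ | Theorem 2 |
| Fixed score, best possible calibration | $n^{-2/3}$, up to logarithms | Theorems 2 and 3 |
| Ranking may use calibration labels | $\operatorname{tr}(H\Sigma)/(2n)+o(1/n)$, plus ranking error | Theorems 4 and 5 |

With no ranking error, regret $\varepsilon$ therefore needs order $1/\varepsilon$ labels, while a fixed score needs order $\varepsilon^{-3/2}$ at least. The optimal procedure uses a fraction $1-o(1)$ of the labels both to train and to calibrate.

**Paper outline.** Section 2 sets up the problem and reviews earlier work. Section 3 proves the chain rule. Section 4 treats fixed scores, and Section 5 gives the optimal procedure. Section 6 covers unlabeled data and covariate shift. Longer proofs are in the appendix.

## 2 Problem setup

### 2.1 Deployment risks and regret

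Let $Z_i=(X_i,Y_i)$. We observe $Z_1,\dots,Z_n$ and must make decisions for $X_{n+1},\dots,X_{n+m}$. A model $f$ has $K$ risks $L_k(z)=\mathcal L_k(f,x,y)\in[0,1]$, with targets $\alpha\in(0,1)^K$.

A *policy* $\psi:\mathcal X\to[0,1]$ deploys the model at $x$ with probability $\psi(x)$, independently across instances. We identify sets with their indicators. Let $\mathcal R$ be the deployed test indices. Each risk is controlled in one of the two senses of Bai and Jin (2026), marginal or selective:

$$
\mathrm{MDR}_k=\mathbb E\Big[\frac1m\sum_{i\in\mathcal R}L_k(Z_i)\Big],\qquad
\mathrm{SDR}_k=\mathbb E\Big[\frac{\sum_{i\in\mathcal R}L_k(Z_i)}{1\vee|\mathcal R|}\Big].
$$

To treat both at once, put $\ell_k=L_k\psi$. Put $d_k=1$ for a marginal risk and $d_k=\psi$ for a selective one. Writing $Qg=\int g\,dQ$, define the risk vector by

$$\rho_k^Q(\psi)=Q\ell_k/Qd_k,\qquad 0/0=0.$$

A *procedure* maps the calibration data and independent randomness to a policy $\hat\psi$. For i.i.d. data from $Q$, its $k$th error is $\mathbb E[\rho_k^Q(\hat\psi)\{1-(1-Qd_k)^m\}]$. Control for every $m$ is thus equivalent to

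$$\mathbb E_Q\,\rho^Q(\hat\psi)\le\alpha\quad\text{coordinatewise}.\tag{1}$$

A procedure is *valid* if (1) holds for every $Q$. It is *valid given $P_X$* if (1) holds for every $Q$ with feature distribution $P_X$. This weaker requirement covers procedures with unlimited unlabeled data.

In the results on power, $f$ is fixed, the data are i.i.d. from $P$, and $\rho=\rho^P$. Given a reward $r(z)\in[0,1]$, define

$$
U(\psi)=P(r\psi),\qquad V(a)=\sup\{U(\psi):\rho(\psi)\le a\},\qquad \mathrm{Reg}_n=V(\alpha)-\mathbb E\,U(\hat\psi).
$$

**Assumption 1 (Regular frontier).**

(a) $V$ is $C^2$ near $\alpha$, and $\lambda=\nabla V(\alpha)$ has positive entries. For some $c>0$,
$$D(a):=V(\alpha)+\lambda^\top(a-\alpha)-V(a)\ge c|a-\alpha|^2\quad\text{on }[0,1]^K.$$

(b) Some $\psi^*$ has $\rho(\psi^*)=\alpha$ and $U(\psi^*)=V(\alpha)$. If $\rho(\psi_n)\to\alpha$ and $U(\psi_n)\to V(\alpha)$, then $P|\psi_n-\psi^*|\to0$.

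Part (a) says that every constraint binds, that the frontier is curved, and that a lottery between policies cannot beat $V(\alpha)$. Part (b) says that the optimum is identifiable.

Let $H=-\nabla^2V(\alpha)$, which is positive definite. With stars referring to $\psi^*$, set

$$
\varphi_k=\frac{\ell_k^*-\alpha_kd_k^*}{Pd_k^*},\qquad \varphi^\circ=\varphi-\mathbb E[\varphi\mid X],\qquad \Sigma=P\varphi\varphi^\top,\qquad\Sigma^\circ=P\varphi^\circ\varphi^{\circ\top}.
$$

The *ranking error* $\Delta(\psi)=V(\rho(\psi))-U(\psi)\ge0$ compares a policy with the best one at its own risk level. For $a=\rho(\hat\psi)$,

$$\mathrm{Reg}_n=\mathbb E\Delta(\hat\psi)+\mathbb ED(a)+\lambda^\top(\alpha-\mathbb Ea).\tag{2}$$

All three terms are nonnegative when (1) holds at $P$.

### 2.2 An example

Let $X$ be uniform on $[0,1]^K$ and $r=1$. Let all risks be selective, conditionally independent and conditionally nondegenerate, with $\mathbb E[L_k\mid X]=X_k^p$ for some $p>K$. Then $\Sigma^\circ$ is positive definite. Take $\alpha_k<1/(K+p)$.

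The set $A_\theta=\{x\ge0:\sum_k(x_k/\theta_k)^p\le1\}$ has volume proportional to $\prod_k\theta_k$. The average of $x_k^p$ over it is $\theta_k^p/(K+p)$. A policy of larger mass has a larger average of $\sum_k(x_k/\theta_k)^p$, so it exceeds one of these $K$ averages. Hence

$$V(a)\le c'\prod_ka_k^{1/p},$$

with equality when all $a_k\le1/(K+p)$. The right side is concave with negative definite Hessian at $\alpha$. This gives Assumption 1(a).

The optimal policy is $\{s\le1\}$, where $s(x)=\sum_k(x_k/\theta_k^*)^p$. The quantity $P[|1-s|\,|\psi^*-\psi|]=P[(1-s)(\psi^*-\psi)]$ is a continuous function of $(U(\psi),\rho(\psi))$ and vanishes at the optimum. This gives Assumption 1(b).

For $t$ near 1, the set $\{s\le t\}$ has risk vector $t\alpha$. Thresholding the optimal score therefore moves the risks along a line.

### 2.3 Related work

**Selective conformal inference.** SCoRE extends conformal selection (Jin and Candès, 2023) from binary to bounded risks. We take from it the two criteria, the reward formulation and risk-adjusted e-values. For binary risks, Bai and Jin (2024) and Gui et al. (2025) allow calibration labels to influence the score. Wang et al. (2026) expand a certified threshold along a fixed ranking, reading each label only after its own admission is decided. Their target is the error conditional on acceptance.

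**Conformal risk control.** Angelopoulos et al. (2024) control one monotone loss in expectation, and Bai and Ramdas (2026) improve that procedure uniformly. Results for non-monotone losses use stability, smoothness or grid corrections (Angelopoulos, 2026; Prinster et al., 2026; Aldirawi et al., 2026).

**Several risks.** Learn then Test (Angelopoulos et al., 2025) gives high-probability guarantees, using margins of order $n^{-1/2}$. The closest work in expectation is MultiRisk (Joshi et al., 2025). It controls a cascade of marginal risks with a triangular monotone structure, using one threshold per risk. For continuous scores, its bound on the objective is of order $(\log n/n)^{1/2}$ at best. We require no structure among the risks and include selective ones. To our knowledge, neither a $1/n$ regret bound in this generality nor the fixed-score rate was known.

**Ideas from other areas.** Estimating a quantity through a product of easier ratios is the idea behind annealed and linked importance sampling (Neal, 2001, 2005). Spending few samples on small differences is the idea behind multilevel Monte Carlo (Giles, 2008). Our ratio statistic symmetrizes the geometric series for a reciprocal mean (see Moka et al., 2019). The lower bounds use a Cramér–Rao change of measure. The fixed-score bound is related to the impossibility of unbiased estimation at a kink (Hirano and Porter, 2012). Its converse estimates a polynomial in place of a nonsmooth function, as in Cai and Low (2011).

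## 3 General strategy: a chain rule for e-values

### 3.1 Warm-up: one fixed policy

A risk-adjusted e-value is a variable $E\ge0$ with $\mathbb E[L(Z_{n+1})E]\le1$. For a fixed set $\psi$, the exchangeability argument of Bai and Jin gives the e-value

$$\psi(X_{n+1})\,\frac{n+1}{1+\sum_{i\le n}\ell(Z_i)}.$$

The fraction is a conservative estimate of $1/P\ell$. Suppose that these labels lead us to prefer another policy, with loss $\ell'$. Since

$$\frac1{P\ell'}=\frac1{P\ell}\cdot\frac{P\ell}{P\ell'},$$

we can keep the old estimate and use fresh labels only for the ratio. We need an estimate of this ratio that is never biased upward and is almost exact when the policies almost agree.

### 3.2 The transfer statistic

**Definition 1.** For a nonempty index set $B$ and functions $u,v$ with values in $[0,1]$, let

$$T_B(u;v)=\sum_{i\in B}u(Z_i)\int_0^1\prod_{h\in B\setminus\{i\}}\big(1-t\,v(Z_h)\big)\,dt.$$

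The integrand is a polynomial, so Gaussian quadrature evaluates it exactly.

**Lemma 1.** Let the data be exchangeable, and let $u,v,w$ be fixed functions with values in $[0,1]$.

(i) $T_B(v;v)=1-\prod_{i\in B}(1-v(Z_i))\le1$.

(ii) *(Chain rule.)* For disjoint $A$ and $B$,
$$\mathbb E[T_A(u;v)\,T_B(v;w)]\le\mathbb E\,T_B(u;w).$$

(iii) $\mathbb E\,T_B(u;v)$ is nondecreasing in $|B|$. For i.i.d. data from $Q$ with $Qv>0$, it equals
$$\frac{Qu}{Qv}\big\{1-(1-Qv)^{|B|}\big\}.$$

(iv) Given the data and a policy, the expected ratio defining $\mathrm{MDR}_k$ or $\mathrm{SDR}_k$ is $T_{\rm test}(\ell_k;d_k)$.

*Proof.* For (i), integrate the derivative of $-\prod_i(1-tv(Z_i))$.

For (ii), expand the product over $i\in A$ and $h\in B$. Each term is $u(Z_i)v(Z_h)$ times two integrals that involve neither $Z_i$ nor $Z_h$. Swapping these two observations preserves its expectation. Summing again gives $\mathbb E[T_A(v;v)T_B(u;w)]$, and (i) applies.

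For (iii), give the indices independent uniform arrival times and condition on the time $t$ of index $i$. This shows that $T_B(u;v)$ is the average, over all orderings $\sigma$ of $B$, of
$$\sum_iu(Z_{\sigma(i)})\prod_{h<i}\big(1-v(Z_{\sigma(h)})\big).$$
By exchangeability, its mean is a partial sum of a fixed nonnegative series. For i.i.d. data the series is geometric.

For (iv), the marginal case is immediate. In the selective case, let $\beta_i$ be the independent deployment indicators. The ratio equals $\sum_iL_k(Z_i)\beta_i/(1+\sum_{h\ne i}\beta_h)$. Now use $1/(1+N)=\int_0^1(1-t)^Ndt$. ∎

### 3.3 Risk control with a learned score and model

Fix disjoint calibration index sets $I_0,B_1,B_2,B_2',\dots,B_J,B_J'$, all nonempty except possibly $I_0$. Let $\mathcal F_j$ be generated by the data in $I_0$, the blocks of stages $1,\dots,j$, and external randomness.

At stage $j$, choose any $\mathcal F_{j-1}$-measurable model $f_j$ and policy $\psi_j$, with associated functions $\ell_{jk},d_{jk}$. Define

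$$
\begin{aligned}
E_{1k}&=T_{B_1}(d_{1k};\ell_{1k}),\\
E_{jk}&=E_{j-1,k}\;T_{B_j}(\ell_{j-1,k};\ell_{jk})\;T_{B_j'}(d_{jk};d_{j-1,k}).
\end{aligned}\tag{3}
$$

**Theorem 1.** Suppose $Z_1,\dots,Z_{n+m}$ are exchangeable, and let $\tau\in\{1,\dots,J\}$ be a stopping time. Use $(f_\tau,\psi_\tau)$ if $E_{\tau k}\ge1/\alpha_k$ for all $k$, and otherwise abstain. Then every marginal risk has $\mathrm{MDR}_k\le\alpha_k$ and every selective risk has $\mathrm{SDR}_k\le\alpha_k$.

*Proof.* Fix $k$ and drop it from the notation. Let $N_j$ be the indices unused after stage $j$, including the test indices. Put $\Theta_j=\mathbb E[T_{N_j}(\ell_j;d_j)\mid\mathcal F_j]$.

Conditioning on some observations leaves the others exchangeable, so Lemma 1 applies conditionally. First,
$$\mathbb E[E_1\Theta_1]\le\mathbb E\,T_{N_1}(d_1;d_1)\le1.$$
For $j\ge2$, write $\mathbb E'$ for expectation given $\mathcal F_{j-1}$. Apply the chain rule twice, the first time also conditioning on the data in $B_j'$:

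$$
\begin{aligned}
\mathbb E'[E_j\Theta_j]
&=E_{j-1}\,\mathbb E'\big[T_{B_j}(\ell_{j-1};\ell_j)\,T_{N_j}(\ell_j;d_j)\,T_{B_j'}(d_j;d_{j-1})\big]\\
&\le E_{j-1}\,\mathbb E'\big[T_{N_j}(\ell_{j-1};d_j)\,T_{B_j'}(d_j;d_{j-1})\big]\\
&\le E_{j-1}\,\mathbb E'\,T_{B_j'}(\ell_{j-1};d_{j-1})\ \le\ E_{j-1}\Theta_{j-1}.
\end{aligned}
$$

The last step uses Lemma 1(iii) and $B_j'\subseteq N_{j-1}$. Thus $E_j\Theta_j$ is a supermartingale. Optional stopping and Lemma 1(iii) give

$$\mathbb E[E_\tau\,T_{\rm test}(\ell_\tau;d_\tau)]\le1.\tag{4}$$

The indicator of using the policy is at most $\alpha_kE_\tau$. Lemma 1(iv) completes the proof. ∎

For a marginal risk, (4) says that $\psi_\tau(X_{n+1})E_{\tau k}$ is a risk-adjusted e-value. The procedure never looks at the test batch. It can therefore decide on instances as they arrive, and its guarantee holds at every fixed horizon $m$.

## 4 The limits of a fixed score

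### 4.1 Lower bounds

Call $\Gamma\subseteq[0,1]^K$ *$C_0$-flat* if there are a unit vector $\nu$ and a number $c_\Gamma$ such that

$$|\nu^\top(a-\alpha)-c_\Gamma|\le C_0|a-\alpha|^2\quad\text{for all }a\in\Gamma.$$

Suppose $K\ge2$ and the thresholds of a score have risk vectors that, near $\alpha$, trace a regular $C^2$ arc. These vectors, together with the zero vector of abstention, form a flat set. To see this, take $\nu$ normal to the arc at its point $a_0$ nearest to $\alpha$, and use $|a-a_0|\le2|a-\alpha|$. Points far from $\alpha$ only affect $C_0$. The same reasoning applies to a smooth family with fewer than $K$ parameters.

**Theorem 2.** Suppose Assumption 1 holds and $\Sigma^\circ$ is positive definite. Fix $C_0,C_1$. There is $c>0$ such that the following holds for all large $n$. If a procedure is valid given $P_X$ and $\rho(\hat\psi)$ lies in a deterministic $C_0$-flat set, then:

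(i) $\mathrm{Reg}_n\ge c\,n^{-2/3}$;

(ii) if also $\mathbb E|\rho(\hat\psi)-\alpha|^2\le C_1/n$, then $\mathrm{Reg}_n\ge c\,n^{-1/2}$.

The proof is in Appendix A.2. The score and the procedure may both be designed with full knowledge of $P$. The bound is uniform over $C_0$-flat sets. It therefore also applies to such scores trained on any amount of independent data, provided that validity holds conditionally on the score.

The reason is that validity at distributions near $P$ forces a low-regret procedure to offset sampling error in all $K$ directions. A flat set leaves almost no room to do so in direction $\nu$.

### 4.2 Sharpness

**Theorem 3.** Suppose Assumption 1 holds and $\psi^*=\psi_0$ belongs to a nested family of sets $\{\psi_t:|t|\le t_0\}$, indexed so that $P\psi_t=P\psi^*+t$. Suppose $\rho(\psi_t)$ and $U(\psi_t)$ are $C^2$, and each $\rho_k(\psi_t)$ has positive derivative at zero. Then some valid procedure uses only these sets and abstention, and has $\mathrm{Reg}_n=O(n^{-2/3}\log^Cn)$ for a constant $C$.

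The proof is in Appendix A.5. Its procedure is tuned to $P$ and serves to show that the exponent cannot be improved. For $K\ge2$, the example of Section 2.2 satisfies the conditions of both theorems.

## 5 Optimal risk control with chained e-values

### 5.1 Construction

A *learner* maps labeled data to a family $\mathcal A$ of subsets of $\mathcal X$ and marks one member as its best guess. A typical family consists of sets $\{\hat r>\theta_0+\theta^\top\hat l\}$, where $\hat r$ and $\hat l$ estimate the conditional reward and risks. Its VC dimension is at most $K+2$, however complex the estimates are.

Let $b=\lfloor n/\log n\rfloor$. Reserve eight blocks of size $b$: a pilot block $I$, a steering block $I'$, and $B_j,B_j'$ for $j=2,3,4$. The remaining $n-8b$ observations form $B_1$, and $I_0=I\cup I'$.

Let $\hat\rho$ be the empirical risk vector on $I'$. Call $R_j=(1/E_{jk})_k$ the *certified risk* of $\psi_j$, computed from (3). "Nearest" means nearest up to $1/n$, and all choices are taken to be measurable.

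**Algorithm 1.**

1. Run the learner on $I$. Let $\psi_1$ be its marked set.
2. Run the learner on $I\cup B_1$ to obtain $\mathcal A$. Let $\psi_2\in\mathcal A$ have $\hat\rho$ nearest to $\alpha$.
3. Let $\psi_3\in\mathcal A$ have $\hat\rho$ nearest to $\hat\rho(\psi_2)+\alpha-R_2$.
4. Put $\eta=n^{-1/3}$ and $\alpha'=(1-n^{-25/24})\alpha$. For each coordinate vector $e_k$, let $A_k^\pm\in\mathcal A$ have $\hat\rho$ nearest to $\hat\rho(\psi_3)\pm\eta e_k$. Let $\psi_4$ be a convex combination of $\psi_3$ and these sets, with the largest possible weight on $\psi_3$, such that
$$\hat\rho(\psi_4)=\hat\rho(\psi_3)+\alpha'-R_3.$$
5. Use $\psi_4$ if $R_4\le\alpha$. Abstain otherwise, or if any step is undefined.

Each correction must itself be certified, which creates new sampling error. A smaller correction creates less error. Up to logarithms, the certified risk misses its target by $n^{-1/2}$ after step 2, by $n^{-3/4}$ after step 3, and by $n^{-13/12}$ after step 4.

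### 5.2 Asymptotics and optimality

By Theorem 1, Algorithm 1 is valid for every learner. The next assumption concerns only its power.

**Assumption 2 (Learner).** There are constants $C,\delta_0>0$ and a sequence $\varepsilon_n=o(1/\log n)$ such that, with probability $1-o(1/n)$:

(a) both marked sets are within $\varepsilon_n$ of $\psi^*$ in $L^1(P)$;

(b) $\mathcal A$ has VC dimension at most $C$, and its members have probability at least $1/C$;

(c) every vector within $\delta_0$ of $\alpha$ is the risk vector of a member, and any two such members satisfy $P(A\triangle A')\le C|\rho(A)-\rho(A')|$.

Define the learner's ranking error by
$$\Delta_n=\sup\{\Delta(A):A\in\mathcal A,\ |\rho(A)-\alpha|\le n^{-1/4}\},$$
with $\sup\emptyset=0$.

In Section 2.2, the sets $A_\theta$ with $\theta$ near $\theta^*$ satisfy (b) and (c), and $\Delta_n=0$. If the exponent in $A_\theta$ is replaced by an estimate $\hat p$ near $p$, the risks remain proportional to $\theta_k^p$. So (b) and (c) still hold. The ratio $U/V(\rho)$ is then a smooth function of $\hat p$ with maximum 1 at $p$, so $\Delta_n=O((\hat p-p)^2)$.

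**Theorem 4.** Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb E\rho(\hat\psi)=\alpha-o(1/n)$ and

$$\mathrm{Reg}_n\le\mathbb E\Delta_n+\frac{\operatorname{tr}(H\Sigma)}{2n}+o(1/n).$$

**Theorem 5.** Under Assumption 1, every sequence of valid procedures satisfies

$$\liminf_{n\to\infty}n\,\mathrm{Reg}_n\ge\tfrac12\operatorname{tr}(H\Sigma).$$

For procedures that are valid given $P_X$, the same holds with $\Sigma^\circ$.

The proofs are in Appendices A.4 and A.2. Theorem 5 holds at each fixed regular $P$, even for procedures tuned to it.

## 6 Extensions: unlabeled data and covariate shift

Unlabeled features can enter as one more link in the chain. This is a multiplicative version of prediction-powered inference (Angelopoulos et al., 2023). Let $B_{\rm u}$ index $n^2$ further observations whose labels are unseen. Let $\hat l_k:\mathcal X\to[0,1]$ be fitted on the pilot block. Replace the first link by

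$$E_{1k}=T_{B_{\rm u}}(d_{1k};\hat l_k\psi_1)\;T_{B_1}(\hat l_k\psi_1;\ell_{1k}).$$

**Proposition 1.** If all observations are exchangeable, Theorem 1 continues to hold. Suppose also that Assumptions 1 and 2 hold. Suppose that, with probability $1-o(1/n)$, $\hat l$ is within a deterministic $o(1)$ of $\mathbb E[L\mid X]$ in $L^2(P)$. Then Theorem 4 holds with $\Sigma^\circ$ in place of $\Sigma$.

The proof is at the end of Appendix A.4. Both constants in Theorem 5 are therefore attained when $\mathbb E\Delta_n=o(1/n)$.

**Proposition 2.** Let the calibration data be i.i.d. from $P$, and the test data be independently i.i.d. from $Q$. Suppose $dQ/dP$ is proportional to a known $w(x)\in[0,1]$. Then Theorem 1 holds under $Q$ if every $T(u;v)$ in (3) is replaced by $T(wu;wv)$.

*Proof.* By Lemma 1(iii), $\mathbb ET(wu;wv)\le Qu/Qv$ when $Qv>0$. Independence of the blocks gives
$$\mathbb E[\rho^Q(\psi_j)E_j\mid\mathcal F_{j-1}]\le\frac{Q\ell_j}{Qd_j}\cdot\frac{Q\ell_{j-1}}{Q\ell_j}\cdot\frac{Qd_j}{Qd_{j-1}}\,E_{j-1}=\rho^Q(\psi_{j-1})E_{j-1}.\tag{5}$$
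If a denominator vanishes, the left side is zero, because $\ell\le d$. Similarly $\mathbb E[\rho^Q(\psi_1)E_1]\le1$. Optional stopping gives (1). ∎

## 7 Discussion

With several risks, letting calibration labels change the ranking improves the rate of regret. The chain rule allows this while keeping a finite-sample guarantee, and it attains the best possible constant.

The validity theorem needs only exchangeability, but the results on power are asymptotic and assume i.i.d. data and a regular frontier. The lower bounds concern rules that fix a policy before seeing the test batch, possibly with full knowledge of $P_X$. They do not cover rules adapted to a finite batch. The block sizes in Algorithm 1 were chosen for the proof, and we have not evaluated them empirically. The optimal regret for infinitely many risks remains open.

## Appendix A: Technical proofs

The notation $\tilde O$ hides powers of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-c})$ for every $c$. Products and quotients of vectors are coordinatewise.

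### A.1 Validity forces a response to the data

Write $a=\rho(\hat\psi)$, $\beta_n=|\mathbb Ea-\alpha|$ and $v_n=\mathbb E|a-\alpha|^2$. By (2), Assumption 1 and validity at $P$,

$$\beta_n+v_n\le C\,\mathrm{Reg}_n.\tag{6}$$

**Lemma 2.** Under Assumption 1, consider valid procedures along a sequence $n\to\infty$ with $\mathrm{Reg}_n\to0$ and $n\beta_n\sqrt{v_n+1/n}\to0$. For bounded $g$ with $Pg=0$, put $S=\sum_{i\le n}g(Z_i)$. Then
$$\mathbb E[(a-\alpha)S]\to-P(\varphi g).$$
If $\mathbb E[g\mid X]=0$, validity given $P_X$ suffices.

*Proof.* By (2), $a\to\alpha$ and $U(\hat\psi)\to V(\alpha)$ in probability. Hence $P|\hat\psi-\psi^*|\to0$ in probability.

Put $y=n\sqrt{v_n+1/n}$ and $h=(\beta_ny+1/n)^{1/2}/y$. Then
$$\beta_n=o(h),\qquad nh\sqrt{v_n}\to0,\qquad nh^2\to0.$$
For either sign, let $dQ=(1\pm hg)\,dP$. If $\mathbb E[g\mid X]=0$, then $Q_X=P_X$. The likelihood ratio $\Lambda=\prod_i(1\pm hg(Z_i))$ satisfies

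$$\mathbb E(\Lambda-1\mp hS)^2=(1+h^2Pg^2)^n-1-nh^2Pg^2=O(n^2h^4).\tag{7}$$

For any policy,
$$\rho^Q_k(\psi)-\rho_k(\psi)=\pm h\,\frac{P[(\ell_k-\rho_k(\psi)d_k)g]}{Qd_k}.$$
The fraction is bounded by $2\|g\|_\infty$ for large $n$, since $|\ell_k-\rho_kd_k|\le d_k$. At $\hat\psi$ it converges to $P(\varphi_kg)$ in probability under $P$. It also does so under $Q$, because $\mathbb E(\Lambda-1)^2\to0$.

Validity at $Q$, (7) and Cauchy–Schwarz now give

$$
\begin{aligned}
0&\ge\mathbb E[\Lambda(a_k-\alpha_k)]\pm hP(\varphi_kg)+o(h)\\
&=\pm h\big\{\mathbb E[(a_k-\alpha_k)S]+P(\varphi_kg)\big\}+O(\beta_n+nh^2\sqrt{v_n})+o(h).
\end{aligned}
$$

Divide by $h$ and use both signs. ∎

### A.2 Proofs of Theorems 2 and 5

*Proof of Theorem 2.* If (i) fails, there is a sequence of such procedures with $\mathrm{Reg}_n=o(n^{-2/3})$. If (ii) fails, there is one with $\mathrm{Reg}_n=o(n^{-1/2})$ and $v_n=O(1/n)$. In both cases (6) shows that Lemma 2 applies and that $v_n=o(n^{-2/3})$.

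Apply the lemma to each coordinate of $\varphi^\circ$. For $S=\sum_i\varphi^\circ(Z_i)$,
$$\mathbb E[(a-\alpha)S^\top]\to-\Sigma^\circ.$$
Let $\nu_n$ be the unit vector from the definition of flatness. Since $\mathbb ES=0$,

$$
\big|\mathbb E[\nu_n^\top(a-\alpha)\,S]\big|\le C_0\,\mathbb E\big[|a-\alpha|^2|S|\big]\le C_0v_n\sqrt n\log n+o(1)\to0.
$$

Here Hoeffding's inequality handles the event $|S|>\sqrt n\log n$. Thus $\Sigma^\circ\nu_n\to0$, which contradicts positive definiteness. ∎

*Proof of Theorem 5.* We may pass to a subsequence on which $n\,\mathrm{Reg}_n$ is bounded. Then $\beta_n,v_n=O(1/n)$, so Lemma 2 applies. Put

$$G=n^{-1/2}\sum_i\varphi(Z_i),\qquad W=\sqrt n\,(a-\alpha)\,\mathbf 1\{|a-\alpha|\le n^{-1/4}\}.$$

The discarded event has probability $O(n^{-1/2})$, and $G$ has bounded fourth moment. Hölder's inequality and Lemma 2 give $\mathbb E[WG^\top]\to-\Sigma$. Therefore

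$$0\le\mathbb E[(W+G)^\top H(W+G)]=\mathbb E[W^\top HW]-\operatorname{tr}(H\Sigma)+o(1).$$

By Taylor's theorem, $nD(a)\ge(\tfrac12-o(1))W^\top HW$. Now use (2). For validity given $P_X$, replace $\varphi$ by $\varphi^\circ$ in $G$. ∎

### A.3 Accuracy of the transfer statistic

**Lemma 3.** Let $B$ be an i.i.d. block with empirical law $P_B$, and suppose $Pv\ge c_0>0$ and $|B|\ge4/c_0$. On the event $P_Bv\ge c_0/2$, whose complement has probability at most $e^{-c|B|}$,

$$\Big|T_B(u;v)-\frac{P_Bu}{P_Bv}\Big|\le\frac{C\|u-v\|_\infty}{|B|}+e^{-c|B|}.\tag{8}$$

Suppose further that $|B|\ge b$, that $|u-v|\le w$, and that $u=v$ outside a set of probability at most $\delta\in[1/|B|,1]$. Up to an exponentially small term, $T_B(u;v)-Pu/Pv$ is then $\tilde O(w\sqrt{\delta/|B|})$ w.o.p. Its second moment on the event above is $O(w^2\delta/|B|)$, up to such a term.

*Proof.* Put $s=|B|P_Bv\ge2$. For $x,t\in[0,1]$ we have $(1-t)^x\le1-tx\le e^{-tx}$. So each integral $W_i$ in Definition 1 lies between $1/(s+1)$ and $1/(s-1)$. Also
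$$T_B(u;v)=T_B(v;v)+\sum_i(u-v)(Z_i)W_i,\qquad 0\le1-T_B(v;v)\le e^{-s}.$$
This proves (8). Next,
$$\Big|\frac{P_Bu}{P_Bv}-\frac{Pu}{Pv}\Big|\le C\,|(P_B-P)(u-v)|+C\,P|u-v|\cdot|(P_B-P)v|.$$
We have $P(u-v)^2\le w^2\delta$ and $P|u-v|\le w\delta$. Bernstein's inequality and the variance formula give the remaining claims. ∎

### A.4 Proofs of Theorem 4 and Proposition 1

Work on the events in Assumption 2. All denominators below are then bounded away from zero w.o.p., and all error bounds hold w.o.p. Put $M_j=\rho(\psi_j)E_j$, so that $\rho(\psi_j)=M_jR_j$. Then

$$R_j-R_{j-1}=\frac{\rho(\psi_j)-\rho(\psi_{j-1})}{M_j}+R_{j-1}\Big(\frac{M_{j-1}}{M_j}-1\Big).\tag{9}$$

**Step 1: the main block.** Condition on the pilot block. By (8),

$$\alpha(M_1-1)=-P_{B_1}\tilde\varphi+\tilde O(1/n),\qquad\tilde\varphi_k=\frac{\alpha_k\,(\ell_{1k}-\rho_k(\psi_1)d_{1k})}{P\ell_{1k}}.\tag{10}$$

The function $\tilde\varphi$ is bounded and centered. By Assumption 2(a), it is within $o(1)$ of $\varphi$ in $L^2(P)$. Thus $P_{B_1}\tilde\varphi$ has conditional covariance $(\Sigma+o(1))/n$, and $M_1=1+\tilde O(n^{-1/2})$.

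**Step 2: the steering block.** We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) in the following form. Take a class of sets of VC dimension $d$ and $b$ i.i.d. observations. With probability at least $1-\delta$, every member $F$ satisfies
$$|P_bF-PF|\le C(\sqrt{\gamma\,PF}+\gamma),\qquad\gamma=\{d\log(2b+1)+\log(8/\delta)\}/b.$$

The block $I'$ is independent of $\mathcal A$. For $g\in\{1,L_1,\dots,L_K\}$, apply the inequality to the sets $A\cap\{g>t\}$ and $(A\setminus A')\cap\{g>t\}$, and integrate over $t\in[0,1]$. Uniformly over $\mathcal A$, this gives $|\hat\rho-\rho|=\tilde O(n^{-1/2})$ and
$$|(P_{I'}-P)\,g(\mathbf 1_A-\mathbf 1_{A'})|=\tilde O\big(\sqrt{P(A\triangle A')/n}+1/n\big).$$

Let $\psi$ be a member. Let $\psi'$ be obtained by moving total weight $w$ from $\psi$ to members within $L^1$ distance $\delta\ge1/n$ of it. Compare the identity
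$$\rho_k(\psi')-\rho_k(\psi)=\frac{P[(\ell_k'-\ell_k)-\rho_k(\psi)(d_k'-d_k)]}{Pd_k'}$$
with its empirical version. The numerator is $O(w\delta)$, and the preceding bounds give

$$\big|\{\hat\rho(\psi')-\hat\rho(\psi)\}-\{\rho(\psi')-\rho(\psi)\}\big|=\tilde O(w\sqrt{\delta/n}).\tag{11}$$

Now let $A$ be a member with $\rho(A)=\alpha+o(1)$. Let $|x|\le\delta$, where $n^{-1/2}\le\delta\le n^{-1/3}$. Let $A'$ be the member with $\hat\rho$ nearest to $\hat\rho(A)+x$. We claim that

$$P(A\triangle A')=\tilde O(\delta),\qquad\hat\rho(A')-\hat\rho(A)\ \text{ and }\ \rho(A')-\rho(A)\ \text{ are }\ x+\tilde O(\sqrt{\delta/n}).\tag{12}$$

By Assumption 2(c), some member has risk $\rho(A)+x$ and lies within $C\delta$ of $A$. By (11), it misses the empirical target by $\tilde O(\sqrt{\delta/n})$. So $A'$ does too. Uniform convergence gives $|\rho(A')-\rho(A)|=\tilde O(\delta)$, and Assumption 2(c) then bounds $P(A\triangle A')$. A second use of (11) proves (12).

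**Step 3: the refit and the first correction.** Uniform convergence and Assumption 2(c) give $\rho(\psi_2)=\alpha+\tilde O(n^{-1/2})$. The marked member of $\mathcal A$ has risk $\alpha+O(\varepsilon_n)$. Comparing $\psi_2$ with it shows that $P|\psi_2-\psi_1|=o(1/\log n)$.

By Lemma 3, $M_2-M_1=\tilde O(n^{-1/2})$. On the events of that lemma, its second moment is
$$o(1/\log n)/b=o(1/n).\tag{13}$$
In particular, $R_2=\alpha+\tilde O(n^{-1/2})$.

Apply (12) to step 3 of the algorithm. It gives $P|\psi_3-\psi_2|=\tilde O(n^{-1/2})$ and
$$\rho(\psi_3)-\rho(\psi_2)=\alpha-R_2+\tilde O(n^{-3/4}).$$
Lemma 3 gives $M_3/M_2=1+\tilde O(n^{-3/4})$. By (9), $R_3=\alpha+\tilde O(n^{-3/4})$.

**Step 4: the last correction.** Let $y=\hat\rho(\psi_3)+\alpha'-R_3$. Define an affine map on policies by
$$q_k(\psi)=P_{I'}(\ell_k-y_kd_k)/P_{I'}d_{3k}.$$
On the mixtures in question, it vanishes exactly when $\hat\rho(\psi)=y$. We have $q(\psi_3)=\tilde O(n^{-3/4})$. By (12), $q(A_k^\pm)=\pm\eta e_k+o(\eta)$.

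Every unit vector has inner product at least $\eta/(2\sqrt K)$ with one of these $2K$ points. Their convex hull therefore contains the ball of that radius about zero. Hence $\psi_4$ exists, and its total weight on the sets $A_k^\pm$ is
$$w=\tilde O(n^{-3/4}/\eta)=\tilde O(n^{-5/12}).$$

Apply (11) and Lemma 3 with this $w$ and $\delta=\tilde O(\eta)$:
$$\rho(\psi_4)-\rho(\psi_3)=\alpha'-R_3+\tilde O(n^{-13/12}),\qquad M_4/M_3=1+\tilde O(n^{-13/12}).$$
By (9), $R_4=\alpha'+\tilde O(n^{-13/12})$. Since $13/12>25/24>1$, the algorithm uses $\psi_4$, and

$$a:=\rho(\psi_4)=\alpha M_4+o(1/n).\tag{14}$$

**Step 5: the cost of mixing.** Let the components of $\psi_4$ have weights $w_i$, risk vectors $a_i$ and denominator functions $d^{(i)}$. Give $\psi_3$ the index $i=0$. Then
$$a-\sum_iw_ia_i=\sum_iw_i\Big(\frac{Pd^{(i)}}{Pd_4}-1\Big)(a_i-a_0)=\tilde O(w\eta^2).$$
A Taylor expansion at $a_0$ gives $V(a)=\sum_iw_iV(a_i)+\tilde O(w\eta^2)$. The reward $U$ is linear, every $a_i$ is within $n^{-1/4}$ of $\alpha$, and $w\eta^2=\tilde O(n^{-13/12})$. Therefore

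$$\Delta(\psi_4)\le\Delta_n+o(1/n).\tag{15}$$

**Step 6: expectations.** For $j=0,\dots,4$, let $\mathcal G_j\in\mathcal F_j$ be the event that all the conditions and bounds above hold through stage $j$. For $j<4$, include those concerning the choice of $\psi_{j+1}$. These events decrease, and $\mathbb P(\mathcal G_4)=1-o(1/n)$.

Put $M_0=1$. On $\mathcal G_{j-1}$, Lemma 1(iii) gives
$$\mathbb E[M_j\mid\mathcal F_{j-1}]=M_{j-1}\big(1-O(e^{-cb})\big).$$
On that event $M_j\le2$ w.o.p. Moreover, $M_j$ is always bounded by a fixed power of $n$, because $T_B\le|B|$. Thus $\mathbb E[M_j;\mathcal G_{j-1}\setminus\mathcal G_j]=o(1/n)$.

By induction, $\mathbb E[M_4;\mathcal G_4]=1+o(1/n)$. Then (14) gives
$$\mathbb E[a-\alpha;\mathcal G_4]=o(1/n).$$
Together with validity, this proves the first claim of the theorem.

By (10), (13), (14) and the bounds on $M_3/M_2$ and $M_4/M_3$, the vector $a-\alpha+P_{B_1}\tilde\varphi$ has second moment $o(1/n)$ on $\mathcal G_4$. Also $|a-\alpha|=o(1)$ there. So Taylor's theorem and Step 1 give
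$$\mathbb E[D(a);\mathcal G_4]\le\frac{\operatorname{tr}(H\Sigma)}{2n}+o(1/n).$$
Finally,
$$\mathrm{Reg}_n\le\mathbb P(\mathcal G_4^c)+\mathbb E[\Delta(\psi_4)+D(a)+\lambda^\top(\alpha-a);\mathcal G_4].$$
Substituting (15) and the two preceding bounds proves Theorem 4. ∎

*Proof of Proposition 1.* One more use of the chain rule gives $\mathbb E[E_1\Theta_1]\le1$. The rest of the proof of Theorem 1 is unchanged.

For the regret bound, only Step 1 changes. The factor on $B_{\rm u}$ has relative error $\tilde O(1/n)$ by Lemma 3. So (10) holds with
$$\tilde\varphi_k=\frac{\alpha_k(\ell_{1k}-\kappa_k\hat l_k\psi_1)}{P\ell_{1k}},\qquad\kappa_k=\frac{P\ell_{1k}}{P(\hat l_k\psi_1)}=1+o(1).$$
This function is centered and converges to $\varphi_k^\circ$ in $L^2(P)$. The conditional mean of $M_1$ is still $1-O(e^{-cb})$. ∎

### A.5 Proof of Theorem 3

Write $\rho_k(\psi_t)=\alpha_k(1+\tau_kt)+O(t^2)$, where $\tau_k>0$. We construct initial e-values that fluctuate only in the direction $\tau$, which a threshold can follow.

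**The initial e-values.** Divide half of the data into two equal groups of blocks of size $\lceil\log^2n\rceil$. On each block compute $\min\{2,\alpha_kT(d_k^*;\ell_k^*)\}$. Under an arbitrary law $Q$, let $y_k$ be its mean. Lemma 1(iii) gives $\rho_k^Q(\psi^*)\,y_k\le\alpha_k$.

Put $z_k=(y_k-1)/\tau_k$. Let $\hat z$ and $\hat z'$ be its independent unbiased estimates from the two group averages. With $\varepsilon=n^{-2/3}$, define

$$\xi=\hat z_1-\varepsilon-\frac1\varepsilon\sum_k(\hat z_k-\hat z_1)(\hat z_k'-\hat z_1'),\qquad E_{1k}=\frac{(1+\tau_k\xi)_+}{\alpha_k(1+1/n)}.$$

Let $\zeta^2=\sum_k(z_k-z_1)^2$. Then
$$\mathbb E\xi=z_1-\varepsilon-\zeta^2/\varepsilon\le z_1-\zeta\le\min_kz_k.$$
So $\mu_k:=1+\tau_k\mathbb E\xi\le y_k$. We always have $|\xi|=O(n^{2/3})$. By Hoeffding's inequality, w.o.p. and uniformly in $Q$,

$$|\xi-\mathbb E\xi|=\tilde O(n^{-1/3}+\zeta n^{1/6}).\tag{16}$$

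We claim that $\rho_k^Q(\psi^*)\,\mathbb EE_{1k}\le1$ for all $Q$, once $n$ exceeds a constant independent of $Q$. There are three cases.

- If $\zeta>n^{-1/4}$, then $\zeta^2/\varepsilon$ diverges and dominates (16). So $E_{1k}=0$ w.o.p.
- If $\zeta\le n^{-1/4}$ and $\mu_k<\alpha_k/2$, then (16) is $o(1)$. So $E_{1k}\le3/4$ w.o.p.
- If $\zeta\le n^{-1/4}$ and $\mu_k\ge\alpha_k/2$, then $1+\tau_k\xi>0$ w.o.p. So $\mathbb E(1+\tau_k\xi)_+\le y_k+\alpha_k/n$.

Since $\rho_k^Q\le1$, the claim follows in each case. For smaller $n$, the procedure abstains.

**The threshold.** Let $\gamma=n^{-2/3}\log^Cn$, and let $t$ be $\xi-\gamma$ clipped to $[-t_0,t_0]$. Use the remaining two quarters of the data to transfer from $\psi^*$ to $\psi_t$ by (3). Use $\psi_t$ if every $\alpha_kE_{2k}\ge1$, and otherwise abstain. The claim above and (5), with $w=1$, show that this procedure is valid.

**The regret.** Under $P$, Lemma 1(iii), (8) and Hoeffding's inequality show that $z=O(n^{-c})$ for every $c$. Hence $\mathbb E\xi=-\varepsilon+o(1/n)$. By (16), $\xi$ and $t$ are $\tilde O(n^{-1/3})$ w.o.p.

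Since $P|\psi_t-\psi^*|=|t|$, Lemma 3 gives, w.o.p.,
$$\alpha_kE_{2k}=\frac{1+\tau_k\xi}{1+\tau_kt}+\tilde O(n^{-2/3})=1+\tau_k\gamma(1+o(1))+\tilde O(n^{-2/3}).$$
The hidden logarithmic powers do not depend on $C$. For large $C$, the procedure therefore uses $\psi_t$ w.o.p.

Finally, $U(\psi_t)=V(\alpha)+u_1t+O(t^2)$ for a constant $u_1$. Both $\mathbb Et$ and $\mathbb Et^2$ are $\tilde O(n^{-2/3})$, which proves the theorem. ∎
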